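# Gradient Outer Products and Inverse Regression: A Correction with a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Theorem 10 of Wu, Guinney, Maggioni and Mukherjee (2010) asserts that in a single-index model the gradient outer product is proportional to the normalized covariance of the inverse regression. It also gives the constant for linear models. As printed, both assertions are false. We prove a necessary and sufficient condition for proportionality, with the correct constant, in the generality of the original statement. The proof is one orthogonal decomposition, and the linear case is one application of the Cauchy–Schwarz inequality. We also give a short proof, at full strength and with a rate, of that paper's convergence result for graphical models.

**Keywords:** gradient outer product, inverse regression, linearity condition, dimension reduction, pseudo-inverse

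## 1. Introduction

Directions that predict a response $Y$ from a vector $X\in\mathbb R^p$ can be found from either of two regressions. Gradient methods (Xia et al., 2002; Mukherjee and Zhou, 2006) use $f_r(x)=\mathbb E(Y\mid X=x)$. Inverse regression methods (Li, 1991; Duan and Li, 1991) use $\mathbb E(X\mid Y)$. The associated matrices are

$$\Gamma=\mathbb E\big[\nabla f_r(X)\nabla f_r(X)^T\big],\qquad \Omega=\operatorname{cov}\big(\mathbb E(X\mid Y)\big),\qquad \Sigma=\operatorname{cov}(X).$$

Wu et al. (2010) connect the two approaches in their Theorem 10, the only result they designate a theorem. For $Y=g(\beta^TX)+\varepsilon$ and invertible $\Sigma$, it asserts that

$$\Gamma=C\,\Sigma^{-1}\Omega\,\Sigma^{-1}\tag{1}$$

for some constant $C$. For linear $g$ it asserts that the constant is

$$C_0=\sigma_Y^2\left(1-\frac{\sigma_\varepsilon^2}{\sigma_Y^2}\right)^2,\qquad \sigma_Y^2=\operatorname{var}(Y),\quad\sigma_\varepsilon^2=\operatorname{var}(\varepsilon).$$

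**This statement is false, so it cannot be proved as printed.** The first assertion lacks two hypotheses. The second fails in every linear model with nonzero slope and nonzero noise, including the Gaussian model. We prove instead exactly when (1) holds and with which constant.

The original argument quotes a formula for $\Omega$ from Duan and Li (1991), and that formula contains the whole difficulty. Its usual derivation assumes that $\mathbb E(X\mid\beta^TX)$ is linear, identifies this expectation with a projection in the $\Sigma$ inner product, and then conditions on $Y$ (see Li and Dong, 2009, Section 2). We compute neither $\Omega$ nor the inverse regression curve. Instead we test (1) on one linear combination of the predictors at a time. The idea of examining combinations uncorrelated with the index comes from the proof of Theorem 3.1 in Li (1991), which is the closest earlier argument.

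The contributions are (1) counterexamples to the printed theorem, (2) a short self-contained proof of its exact replacement, (3) a proof that the omitted linearity condition is necessary in a broad class of models, and (4) a proof of Proposition 13 of Wu et al. (2010), on graphical models, without eigenvector perturbation theory.

## 2. A Statistical Foundation for the Comparison

Throughout, $X$ and $Y$ are square integrable and $\Sigma$ is invertible. Translations change none of the three matrices, so we take $X$ and $Y$ centered. The single-index model is

$$Y=g(Z)+\varepsilon,\qquad Z=\beta^TX,\qquad \beta\neq0,\qquad \mathbb E(\varepsilon\mid X)=0.\tag{2}$$

The last condition only says that $g(\beta^Tx)$ is the regression function. So that $\Gamma$ is defined, $g:\mathbb R\to\mathbb R$ is differentiable and $\gamma=\mathbb E[g'(Z)^2]$ is finite. By the chain rule, $\Gamma=\gamma\beta\beta^T$. If $\gamma=0$, then (1) holds trivially with $C=0$.

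### 2.1 Illustration of Three Failures

Each example satisfies the hypotheses of the printed theorem. In each, $X$ can be taken to have a compactly supported density, and the noise is independent of $X$.

*The constant is wrong.* Let $X$ and $\varepsilon$ be independent and identically distributed scalars with mean 0 and variance 1, for instance uniform or Gaussian. Let $Y=X+\varepsilon$. By symmetry, $\mathbb E(X\mid Y)=\mathbb E(\varepsilon\mid Y)=Y/2$. Hence $\Gamma=\Sigma=1$ and $\Omega=C_0=1/2$, and the printed identity reads $1=1/4$.

*The inverse regression can vanish.* Let $X$ be uniform on $[-1,1]$ and $Y=X^2-\frac13+\varepsilon$. Then $\Omega=0$ by symmetry, while $\Gamma=4/3$. No constant works. Wu et al. (2010, Section 2.3) mention this well-known degeneracy, but their theorem does not exclude it.

*The ranks can differ in a linear model.* Let $X_1$ and $V$ be independent and uniform on $[-1,1]$. Put $X_2=X_1^2-\frac13+V$ and $Y=X_1$. Then $\mathbb E(X\mid Y)=(Y,\,Y^2-\frac13)^T$, so

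$$\Sigma=\operatorname{diag}\left(\tfrac13,\tfrac{19}{45}\right),\qquad \Omega=\operatorname{diag}\left(\tfrac13,\tfrac4{45}\right),\qquad \Gamma=\operatorname{diag}(1,0).$$

Again no constant works. By Proposition 4 below, adding independent noise does not help.

### 2.2 Linear and Piecewise Linear Models

The next two statements replace Proposition 2 and Corollary 3 of Wu et al. (2010). They are proved in Section 3.1. We write $A\preceq B$ when $B-A$ is positive semidefinite.

**Proposition 1** *If $f_r(x)=b^Tx$, then*

$$\Gamma\preceq\sigma_Y^2\,\Sigma^{-1}\Omega\,\Sigma^{-1},$$

*with equality if and only if $\mathbb E(X\mid Y)$ is linear in $Y$. In particular, (1) holds with $C=\sigma_Y^2$ when $(X,Y)$ is jointly Gaussian.*

**Corollary 2** *Let $R_1,\dots,R_I$ partition the input space into sets of positive probability with null boundaries, and let $f_r$ be affine on each. Let $\Sigma_i,\Omega_i,\sigma_i^2$ denote $\Sigma,\Omega,\sigma_Y^2$ computed conditionally on $X\in R_i$. If every $\Sigma_i$ is invertible, then*

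$$\Gamma\preceq\sum_{i=1}^I\mathbb P(X\in R_i)\,\sigma_i^2\,\Sigma_i^{-1}\Omega_i\Sigma_i^{-1},$$

*with equality if and only if each $\mathbb E(X\mid Y,\,X\in R_i)$ is affine in $Y$.*

The correction matters most for fine partitions. Take $Y=X+\varepsilon$ with $X$ uniform on an interval and independent noise of variance 1, and use cells of length $h$. With the printed factor $(1-\sigma_\varepsilon^2/\sigma_i^2)^2$ included, the sum becomes an average of the numbers $\Omega_i/\sigma_i^2\le h^2/12$. It tends to zero with $h$, although $\Gamma=1$.

## 3. Relation to Sliced Inverse Regression

Call a random variable $W=w^TX$ a *score*. Write

$$\overline W=\mathbb E(W\mid Y),\qquad \langle U,V\rangle=\mathbb E(UV),\qquad \|U\|^2=\langle U,U\rangle.$$

In model (2) the definitions give $w^T\Omega w=\|\overline W\|^2$ and $w^T\Sigma\Gamma\Sigma w=\gamma\langle W,Z\rangle^2$. A symmetric matrix is determined by its quadratic form, so (1) is equivalent to

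$$\gamma\,\langle W,Z\rangle^2=C\,\|\overline W\|^2\quad\text{for every score }W.\tag{3}$$

Note that $\|Z\|^2=\beta^T\Sigma\beta>0$.

### 3.1 The Linear Case

**Proof of Proposition 1** Here $\Gamma=bb^T$ and $\mathbb E(XY)=\Sigma b$. By the Cauchy–Schwarz inequality,

$$w^T\Sigma\Gamma\Sigma w=\langle W,Y\rangle^2=\langle\overline W,Y\rangle^2\le\sigma_Y^2\|\overline W\|^2=\sigma_Y^2\,w^T\Omega w.$$

Equality holds for all $w$ exactly when every $\overline W$ is a multiple of $Y$. ■

**Proof of Corollary 2** Apply Proposition 1 to each conditional law, after centering, and average. A sum of positive semidefinite matrices vanishes only when every term does. ■

This comparison is in the spirit of Chen and Li (1998), who interpret sliced inverse regression as least squares after an optimal transformation of the response.

### 3.2 The Single-Index Case

The *linearity condition* requires $\mathbb E(X\mid Z)$ to be linear in $Z$. It holds for elliptical distributions, and it is the condition under which the formula quoted by Wu et al. (2010) is derived.

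**Theorem 3** *Assume model (2) with $\gamma>0$.*

*(a) Identity (1) holds for some $C$ if and only if $\overline Z\ne0$ and $\overline W=0$ for every score $W$ orthogonal to $Z$. The constant is then unique:*

$$C=\gamma\,\frac{\|Z\|^4}{\|\overline Z\|^2}=\frac{\mathbb E[g'(Z)^2]\,(\beta^T\Sigma\beta)^2}{\operatorname{var}\big(\mathbb E(Z\mid Y)\big)}.\tag{4}$$

*(b) Suppose that $Y$ and $X$ are independent given $Z$, as they are when $\varepsilon$ is independent of $X$. Under the linearity condition, (1) holds for some $C$ if and only if $\Omega\neq0$.*

*(c) If $g$ is linear, then $\Omega\ne0$. Whenever (1) holds in this case,*

$$\sigma_Y^2-\sigma_\varepsilon^2\;\le\;C=\frac{(\sigma_Y^2-\sigma_\varepsilon^2)^2}{\operatorname{var}\big(\mathbb E(f_r(X)\mid Y)\big)}\;\le\;\sigma_Y^2,\tag{5}$$

*and $C=C_0$ if and only if $\sigma_\varepsilon=0$.*

**Proof** Every score can be written as $W=cZ+W_0$, where $W_0$ is a score orthogonal to $Z$.

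(a) Suppose (3) holds. Taking $W=Z$ gives $C>0$, $\overline Z\neq0$ and (4). Taking $W\perp Z$ then gives $\overline W=0$. Conversely, the conditions give $\overline W=c\overline Z$. Each side of (3) is therefore $c^2$ times its value at $Z$, and (4) makes those two values equal.

(b) Let $W\perp Z$. The variable $\mathbb E(W\mid Z)$ is a multiple of $Z$ and is orthogonal to $Z$, so it vanishes. Hence

$$\overline W=\mathbb E\big[\mathbb E(W\mid Z,Y)\mid Y\big]=\mathbb E\big[\mathbb E(W\mid Z)\mid Y\big]=0.$$

A general score thus has $\overline W=c\overline Z$, so $\Omega\neq0$ exactly when $\overline Z\ne0$. Now apply (a).

(c) We have $f_r(X)=aZ$, $\gamma=a^2$ and $\sigma_Y^2-\sigma_\varepsilon^2=a^2\|Z\|^2>0$. The equality in (5) is then (4), and the lower bound follows from $\|\overline Z\|\le\|Z\|$. Proposition 1 gives $\Omega\neq0$ and the upper bound. If $\sigma_\varepsilon>0$, then $C_0=(\sigma_Y^2-\sigma_\varepsilon^2)^2/\sigma_Y^2$ is strictly below the lower bound. If $\sigma_\varepsilon=0$, both bounds equal $C_0$. ■

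Formula (5) locates the error in the printed constant, which has $\operatorname{var}(Y)$ in the denominator. The original computation in effect sets $\mathbb E(f_r(X)\mid Y)=Y$, that is, $\mathbb E(\varepsilon\mid Y)=0$. This is impossible with nonzero noise, because $\mathbb E(\varepsilon Y)=\sigma_\varepsilon^2$.

### 3.3 Necessity of the Linearity Condition

Wu et al. (2010) work with a compact input space and independent noise. In that setting the linearity condition in (b) cannot be weakened for any injective link. This fact is not used in the proof of Theorem 3.

**Proposition 4** *In model (2) with $\gamma>0$, suppose that $X$ is bounded, $\varepsilon$ is independent of $X$, and $g$ is injective. Then (1) holds for some $C$ if and only if the linearity condition holds.*

**Proof** We first show that $\overline W=0$ implies $\mathbb E(W\mid Z)=0$. The function $F(u)=\mathbb E[We^{iug(Z)}]$ is entire, because $W$ and $g(Z)$ are bounded. If $\overline W=0$, then for real $u$

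$$F(u)\,\mathbb E e^{iu\varepsilon}=\mathbb E[We^{iuY}]=0.$$

Since $\mathbb Ee^{iu\varepsilon}\neq0$ near $u=0$, the function $F$ vanishes on an interval and hence everywhere. It is the Fourier transform of the finite signed measure $A\mapsto\mathbb E[W\mathbf 1\{g(Z)\in A\}]$, so $\mathbb E(W\mid g(Z))=0$. As $g$ is continuous and injective, $g(Z)$ and $Z$ generate the same $\sigma$-field. This proves the implication.

Taking $W=Z$ shows that $\overline Z\neq0$, so the linearity condition suffices by Theorem 3(b). Conversely, suppose (1) holds and write $W=cZ+W_0$ as before. Theorem 3(a) gives $\overline{W_0}=0$. Hence $\mathbb E(W\mid Z)=cZ$ for every score, which is the linearity condition. ■

## 4. Graphical Models and the Pseudo-Inverse

Wu et al. (2010) build a dependence graph from the pseudo-inverse $\Gamma^+$. Given a symmetric estimate $\hat\Gamma$ with orthonormal eigenpairs $(\hat\lambda_i,\hat v_i)$ and a threshold $\eta>0$, they use

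$$\hat J=\sum_{\hat\lambda_i>\eta}\hat\lambda_i^{-1}\hat v_i\hat v_i^T.$$

Their Proposition 13 states, correctly, that $\hat J$ is consistent. Its proof invokes convergence of individual eigenvectors, which can fail when eigenvalues repeat. Dufour and Valéry (2011) handle such regularized inverses through eigenprojections.

Neither tool is needed. The proof below uses only the classical device of comparing matrix entries in two eigenbases, familiar from Lipschitz estimates for matrix functions (Kittaneh, 1985; Wihler, 2009). Let $\delta$ be the operator norm of $\hat\Gamma-\Gamma$, and let $\|\cdot\|_F$ denote the Frobenius norm.

**Proposition 5** *Let $\Gamma$ be a fixed positive semidefinite $p\times p$ matrix. If $\eta\to0$ and $\delta/\eta\to0$ in probability along a sequence of estimates, then $\hat J\to\Gamma^+$ in probability. Moreover, if $\Gamma\ne0$ has least positive eigenvalue $\tau$ and $\delta\le\eta<\tau-\delta$, then*

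$$\|\hat J-\Gamma^+\|_F\le\frac{\|\hat\Gamma-\Gamma\|_F}{(\tau-2\delta)^2}.\tag{6}$$

**Proof** We prove (6) first. Let $(\lambda_j,v_j)$ be orthonormal eigenpairs of $\Gamma$. For any real function $\psi$,

$$\hat v_i^T\big(\psi(\hat\Gamma)-\psi(\Gamma)\big)v_j=\big(\psi(\hat\lambda_i)-\psi(\lambda_j)\big)\,\hat v_i^Tv_j.\tag{7}$$

Take $\psi(t)=t$, square, and sum over $j$. This gives $\min_j|\hat\lambda_i-\lambda_j|\le\delta$, so both spectra lie in $S=[-\delta,\delta]\cup[\tau-\delta,\infty)$.

Define $\phi=0$ on the first piece of $S$ and $\phi(t)=1/t$ on the second. Then $\phi(\hat\Gamma)=\hat J$ and $\phi(\Gamma)=\Gamma^+$. The two pieces are at distance $d=\tau-2\delta>0$, and on the second we have $0<\phi\le1/d$ and $|\phi'|\le1/d^2$. Thus $\phi$ is Lipschitz on $S$ with constant $d^{-2}$. In absolute value, each entry (7) for $\psi=\phi$ is therefore at most $d^{-2}$ times the entry for $\psi(t)=t$. Summing squares over $i$ and $j$ gives (6).

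Under the asymptotic hypotheses, $\delta\le\eta<\tau-\delta$ holds with probability tending to one, and $\|\hat\Gamma-\Gamma\|_F\le\sqrt p\,\delta\to0$ in probability. This proves convergence when $\Gamma\neq0$. When $\Gamma=0$, we have $\hat J=0=\Gamma^+$ as soon as $\delta\le\eta$. ■

The limiting factor $\tau^{-2}$ in (6) is best possible, as the case $p=1$ shows.

## 5. Discussion

Identity (1) compares two quadratic forms on scores: squared covariance with the index, and variance explained by the response. The first has rank one, so the two are proportional exactly when they vanish on the same scores. This observation replaces the imported formula for $\Omega$ and also supplies the converse. The conditioning step in Theorem 3(b) is Li's, and we do not claim to shorten it. The simplification is that no computation of the inverse regression has to accompany it, even to find the constant.

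The qualitative conclusion of Wu et al. (2010) survives. When $\gamma>0$, the gradient outer product identifies the index without any linearity condition, while inverse regression can lose that direction or add spurious ones. Their quantitative statements, Proposition 2, Corollary 3 and Theorem 10, should be replaced by Proposition 1, Corollary 2 and Theorem 3 above.
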